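# Economic lot-sizing with remanufacturing and costly return inventory: A cubic algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** In the single item lot-sizing problem with remanufacturing, the demands of $T$ periods are met by manufacturing new items or by remanufacturing returned ones. Each activity has its own fixed and unit cost, and inventory costs are linear. Arulselvan, Akartunalı and van den Heuvel gave an $O(T^6)$ algorithm for the case where costs are time invariant and a return is at least as costly to hold as a serviceable item. We first show that this case cannot be solved in $O(T^{3-\varepsilon})$ time for any $\varepsilon>0$, unless the Strong Exponential Time Hypothesis fails. We then solve it in $O(T^3)$ time. The algorithm extends to time dependent costs, in $O(T^3\log T)$ time, provided that remanufacturing a unit earlier never raises its variable cost, inventory included.

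**Keywords** Lot-sizing; Remanufacturing; Fine-grained complexity; Polynomial algorithms

## 1 Introduction

A lot-sizing problem asks when and how much to produce so that known demands are met at minimum production and inventory cost. With a remanufacturing option, known quantities of used products also arrive over time. These can be stored and later turned into serviceable items, which are interchangeable with new ones. A plan must then coordinate two activities and two inventories, and one of the activities is limited by the returns received so far.

The problem without returns goes back to Wagner and Whitin [18], and was later accelerated by geometric and matrix searching techniques [1,5,17]. Golany, Yang and Yu [8] studied the remanufacturing option and solved the case of linear costs. A joint set-up with time invariant costs is also polynomial [14]. With separate set-ups the problem is NP-hard, even for time invariant costs [13,15]; see [11] for structural results and heuristics. The work closest to ours is by Arulselvan, Akartunalı and van den Heuvel [2]. They showed that separate set-ups are tractable when costs are time invariant and the return inventory cost is at least the serviceable inventory cost. Their algorithm evaluates $O(T^4)$ subplans in $O(T^2)$ time each. To our knowledge, this is the best published bound for that case.

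We lower the exponent from six to three, and show that three is optimal under the Strong Exponential Time Hypothesis (SETH). The algorithm uses cumulative production levels as states, an idea familiar from capacitated lot-sizing [7,12,16], and the lower envelope technique of [17]. The main saving is that neither the current period nor the boundaries of a subplan have to be stored in the state. The lower bound splits the variables of a formula into groups, as in [19], and encodes them by digits that add without carries, as in [3]. It passes through a problem about linear patterns of integers. Such patterns serve as a hardness hypothesis in [4,6]; the reduction that we need is proved here.

Section 2 defines the problem. Section 3 proves the lower bound (Theorem 1). Section 4 gives the algorithm (Theorem 2), which also covers a class of time dependent costs. It further shows that this class remains polynomial with general concave manufacturing costs, which answers part of a question in [2]. Section 5 lists open problems.

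## 2 Problem description

An instance of the economic lot-sizing problem with remanufacturing (ELSR) specifies the following non-negative numbers for each period $t\in[T]:=\{1,\dots,T\}$:

1. a demand $D_t$ and a quantity of returns $R_t$;
2. fixed costs $f^m_t,f^r_t$ and unit costs $l^m_t,l^r_t$ of manufacturing and remanufacturing;
3. unit costs $h^m_t,h^r_t$ of holding serviceable and returned items.

A plan manufactures $x_t\ge0$ and remanufactures $y_t\ge0$ items in period $t$. Let $\mathcal D_t,\mathcal R_t,X_t,Y_t$ be the sums of $D,R,x,y$ over the first $t$ periods, all zero for $t=0$. The problem is

$$\min\ \sum_{t=1}^T\big(f^m_t\mathbb 1_{x_t>0}+l^m_tx_t+f^r_t\mathbb 1_{y_t>0}+l^r_ty_t+h^r_tp_t+h^m_tq_t\big)\tag{ELSR}$$

$$p_t=\mathcal R_t-Y_t\ge0,\qquad q_t=X_t+Y_t-\mathcal D_t\ge0,\qquad t\in[T].$$

As in [2], both inventories start empty and may be positive at the end. Put

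$$c^m_t=l^m_t+\sum_{s\ge t}h^m_s,\qquad c^r_t=l^r_t+\sum_{s\ge t}(h^m_s-h^r_s).$$

Up to the constant $\sum_t(h^r_t\mathcal R_t-h^m_t\mathcal D_t)$, the objective is

$$\sum_{t=1}^T\big(f^m_t\mathbb 1_{x_t>0}+c^m_tx_t+f^r_t\mathbb 1_{y_t>0}+c^r_ty_t\big).\tag{1}$$

Running times count arithmetic operations and comparisons. For integer data polynomial in $T$, our algorithm uses only numbers of $O(\log T)$ bits, so its bounds also hold on a word RAM. The lower bound refers to that model.

## 3 Complexity

SETH [10] states that there is no $\delta>0$ such that, for every fixed $\kappa$, $\kappa$-SAT on $n$ variables can be solved in $O(2^{(1-\delta)n})$ time.

**Theorem 1** *Unless SETH fails, the optimal value of ELSR cannot be computed in $O(T^{3-\varepsilon})$ time for any $\varepsilon>0$. This holds even for time invariant costs with $h^r=1$ and $h^m=f^m=l^r=0$, and integer data bounded by a polynomial in $T$.*

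We encode a truth assignment by three integers $i,j,k$. In the lot-sizing instance, the manufactured quantity selects $i$ and $j$, and the timing of remanufacturing selects $k$.

Throughout this section $\kappa$ and a positive integer $\beta$ are fixed, and $n$ is large. Constants may depend on $\kappa$ and $\beta$, and $\tilde O$ hides factors polynomial in $n$.

### 3.1 Encoding a formula by tables

Let $\xi^0,\xi^1,\xi^2$ be vectors of variables indexed by $[d]$, with entries outside $[d]$ read as zero. For $r\ge0$ define

$$\zeta^r_q=\xi^0_q+\xi^1_{q-r}+\xi^2_{q-2r},\qquad q\in[d+2r].$$

**Lemma 1** *Fix $\Delta\ge1$. Every monomial of degree $\Delta$ in these variables equals $\sum_{r=0}^{3^\Delta-1}P_r(\zeta^r)$ for some integer polynomials $P_r$ of degree at most $\Delta$. Their coefficients have absolute value $d^{O(1)}$ and can be computed in $d^{O(1)}$ time.*

*Proof.* Write the monomial as $\prod_{e=1}^\Delta\xi^{\alpha_e}_{p^*_e}$, with $\alpha\in\{0,1,2\}^\Delta$ and $p^*\in[d]^\Delta$. Given functions $Q_r:\mathbb Z^\Delta\to\mathbb Z$, let $P_r(\zeta)=\sum_{q\in[d+2r]^\Delta}Q_r(q)\prod_e\zeta_{q_e}$. Then

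$$\sum_rP_r(\zeta^r)=\sum_{\chi\in\{0,1,2\}^\Delta}\ \sum_{p\in[d]^\Delta}\Big(\sum_rQ_r(p+r\chi)\Big)\prod_e\xi^{\chi_e}_{p_e}.$$

Define commuting shift operators by $(E^vQ)(p)=Q(p+v)$. It suffices to make $\sum_rE^{r\chi}Q_r$ equal to the indicator function $\mathbb 1_{p^*}$ for $\chi=\alpha$, and to zero for all other $\chi$.

For fixed $v\ne0$, any equation $(E^v-1)\mu'=\mu$ can be solved by summation. Choose $e$ with $v_e\ne0$, set $\mu'(p)=0$ when $0\le p_e<|v_e|$, and extend along the lines $p+\mathbb Zv$. Then $\mu'(p)$ is a signed sum of $O(1+\|p\|)$ values of $\mu$, at points of norm $O(1+\|p\|)$. Since $E^\alpha-E^\chi=E^\chi(E^{\alpha-\chi}-1)$, a constant number of such steps gives an integer function $\mu$ with

$$\prod_{\chi\ne\alpha}(E^\alpha-E^\chi)\,\mu=\mathbb 1_{p^*}.$$

Both $|\mu(p)|$ and the time to compute it are polynomial in $d+\|p\|$.

Expand $\prod_{\chi\ne\alpha}(Z-E^\chi)=\sum_rK_rZ^r$ in an indeterminate $Z$, and take $Q_r=K_r\mu$. Substituting $Z=E^\chi$ gives the required identity for each $\chi$. $\square$

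Consider a $\kappa$-CNF formula without repeated clauses, padded so that it has $n=3\beta d$ variables. Let

$$B=2^{\beta+2},\qquad M=B^{d+1},\qquad \mathcal A=\Big\{\sum_{p=1}^d\xi_pB^p:\ \xi_p\in\{0,\dots,2^\beta-1\}\Big\}.$$

The elements of $\mathcal A$ are even and lie in $[0,M/4)$. Each digit encodes $\beta$ truth values, so triples $(i,j,k)\in\mathcal A^3$ correspond to assignments.

**Lemma 2** *There are a constant $\Lambda$, an integer $\Gamma=n^{O(1)}$ and integer functions $g_1,\dots,g_\Lambda$ on $\mathbb Z$, computable in polynomial time and with $|g_\lambda|\le\Gamma$, such that for all $(i,j,k)\in\mathcal A^3$ the sum*

$$\sum_{\lambda=1}^\Lambda g_\lambda(k+\lambda j+\lambda^2i)$$

*is zero if the assignment satisfies the formula, and at least one otherwise.*

*Proof.* Let $\xi^0,\xi^1,\xi^2$ be the digit vectors of $k,j,i$. Each of the $O(n^\kappa)$ clauses depends on at most $\kappa$ digits. By Lagrange interpolation, a fixed positive integer multiple of the number of violated clauses is an integer polynomial in the digits. Its degree is at most $\Delta=\kappa(2^\beta-1)$ and its coefficients are $n^{O(1)}$. Applying Lemma 1 to each monomial writes it as $\sum_{r<3^\Delta}P_r(\zeta^r)$, where the constant term is put into $P_0$.

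No carries occur in $k+B^rj+B^{2r}i$, so its base $B$ digits are $\zeta^r$. Let $g_{B^r}(u)$ be $P_r$ evaluated at digits $1,\dots,d+2r$ of $|u|$. Let all other $g_\lambda$ be zero, and take $\Lambda=B^{3^\Delta-1}$. $\square$

### 3.2 The lot-sizing instance

We build one instance for each $\omega\in\{0,\dots,\log_2M\}$. It tests the assignments whose $i$ lies in $\mathcal A_\omega$, the set of elements of $\mathcal A$ with exactly $\omega$ ones in binary. For a sufficiently large integer constant $C$, put

$$U=2\Lambda^2M,\qquad G=n^CU,\qquad \rho^*=M^6=2^{\bar q}M,\qquad W^*=\frac{\rho^*G}{2M}.$$

**Layers and links.** The horizon contains *layers* $\ell=1,\dots,L$. Layer $\ell$ consists of the periods $\ell G+u$, where the *position* $u$ ranges over an integer interval $I_\ell$. Each layer has a *slope* $\rho_\ell$. The *link* from layer $\ell$ to layer $\ell+1$ has parameters $(a_\ell,W_\ell)$ of one of three kinds:

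- a *free* link has $(0,0)$;
- a *shift* link has $(\rho_\ell,G/4)$;
- a *decoding* link has $(M,W^*)$.

We also set $a_0=W_0=W_L=0$. The following table lists the layers in order. Its last column is explained in Section 3.3.

| Block | Layers | Slope | Outgoing link | Intended position |
|---|---|---|---|---|
| 1 | decoder of type $-1$ | $M+1$ | decoding | $-z$ |
| 2 | one for each $q=\bar q,\dots,1$ | $2^qM$ | shift | $i-z+\sum_{q'>q}s_{q'}$ |
| 3 | one layer | $M$ | free | $-2j$ |
| 4 | one layer | $2M$ | free | $(k-j)/2$ |
| 5 | the core | $M$ | free or shift | starts at $k$ |
| 6 | one layer | $M/2$ | free | $k+(\Lambda+1)j+\Lambda^2i$ |
| 7 | one for each $q=\bar q,\dots,0$ | $2^qM$ | shift | $2j+\sum_{q'>q}s_{q'}$ |
| 8 | decoder of type $c$ | $\lvert cM-1\rvert$ | decoding | $z$ if $c=1$, else $-z$ |
| | corrector of type $c$ | $\rho^*$ | free | $i+cz$ |
| | stop | $\rho^*$ | free | $0$ |

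Block 8 occurs three times, for $c=1,0,-1$ in this order, and the last stop has no outgoing link. The core has *table layers* numbered $\lambda=0,\dots,\Lambda$, whose outgoing links are free. Between table layers $\lambda$ and $\lambda+1$ it has $2\lambda+1$ layers with shift links. Thus $L=O(n)$.

The interval $I_\ell$ is $[0,M-1]$ for the decoder of type 1 and $[1-M,0]$ for the other decoders. It is $\{0\}$ for stops and $[-U,U]$ for all other layers. The horizon is $T=LG=\tilde O(M)$.

**Profiles.** Each layer has a *profile* $r_\ell$ on $I_\ell$. It is $r_\ell(u)=\rho_\ell u$, with two exceptions.

1. Block 3 and the table layers have $r_\ell(u)=Mu-\tau_\ell(u)/G$. In table layer $\lambda\ge1$ we take $\tau_\ell=g_\lambda$. In table layer 0 we take $\tau_\ell(u)=(\Lambda\Gamma+1)\mathbb 1_{u\notin\mathcal A}$. In block 3 we take $\tau_\ell(u)=(\Lambda\Gamma+1)\mathbb 1_{-u/2\notin\mathcal A}$.
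2. The corrector of type $c$ has $r_\ell(u)=(\rho^*Gu-\varphi_c(u))/(G-u)$, rounded to the nearest multiple of $G^{-2}$. The functions $\varphi_c$ satisfy $|\varphi_c|\le M^4$ and are chosen in Lemma 4.

All profiles are increasing. In the first exception, $|\tau_\ell|/G<1$. In the second, the increments of $\rho^*Gu/(G-u)$ are at least $\rho^*/2$, which dominates the other terms.

For $\ell<L$ and $u\in I_{\ell+1}$, let $\pi_\ell(u)=\min r_\ell$ if link $\ell$ is free, and $\pi_\ell(u)=a_\ell u$ otherwise.

**Returns, demands and costs.** Let $S_0=0$ and

$$S_\ell=S_{\ell-1}+J_\ell,\qquad J_\ell=\rho_\ell(G+W_\ell)-a_{\ell-1}W_{\ell-1}.$$

In layer $\ell$ set $\mathcal R_{\ell G+u}=S_\ell+r_\ell(u)$. There are no returns outside the layers. Let $t^+_\ell$ be the last period of layer $\ell$. Set $\mathcal D_t=0$ for $t<t_1^+$, set $\mathcal D_T=S_L$, and set

$$\mathcal D_t=S_\ell+\pi_\ell\big(\max\{t+1-(\ell+1)G,\ \min I_{\ell+1}\}\big)\qquad\text{for }t^+_\ell\le t<t^+_{\ell+1}.$$

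The costs are

$$h^r=1,\qquad h^m=f^m=l^r=0,\qquad l^m=\sum_\ell W_\ell,\qquad f^r=8L\rho^*GU.$$

Consider a pair $(X,\mathbf u)$, where $X\ge0$ is an integer and $u_\ell\in I_\ell$ for all $\ell$. The *slack* of link $\ell$ is $X+\rho_\ell u_\ell-a_\ell u_{\ell+1}$. The pair is *admissible* if all shift and decoding links have non-negative slack.

**Lemma 3** *These data define an ELSR instance. Its optimal value is an explicit constant plus the minimum, over admissible pairs, of*

$$\Phi=\sum_{\ell<L}\Big[W_\ell(X+\rho_\ell u_\ell-a_\ell u_{\ell+1})+\rho_\ell Gu_\ell-r_\ell(u_\ell)(G+u_{\ell+1}-u_\ell)\Big].\tag{2}$$

*Proof.* Let $A_\ell$ be the largest absolute value of $r_\ell$ and $\pi_\ell$, with $A_0=A_L=0$. Then $A_\ell\le2U\max\{M,\rho_\ell\}$, and $A_\ell=0$ for stops.

The table shows that $\rho_{\ell-1}\le2\rho_\ell$ unless layer $\ell-1$ is a stop. It also shows that every decoding link enters a layer of slope $\rho^*$. Hence $J_\ell\ge\rho_\ell(G/2+W_\ell)$. All slopes are at least $M/2$, except that of the decoder of type 0, for which $W_\ell=W^*$. It follows that

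$$\max\{MG/4,\ 2(A_{\ell-1}+A_\ell)\}\le J_\ell\le2\rho^*G.$$

So $\mathcal R$ and $\mathcal D$ are non-decreasing from zero, as required.

Since $h^m=f^m=l^r=0$, we may assume that all manufacturing, of some quantity $X$, takes place in period 1. We may also assume that each remanufacturing lot lies in a layer and takes all available returns.

Suppose that there is exactly one lot in each layer, at positions $\mathbf u$. The cumulative demand just before the lot of layer $\ell+1$ is $S_\ell+\pi_\ell(u_{\ell+1})$. So the plan is feasible exactly when $\pi_\ell(u_{\ell+1})\le X+r_\ell(u_\ell)$ for all $\ell<L$. On free links this always holds, and on the others it says that the slack is non-negative. In particular, the least feasible $X$ is an integer.

We show that an optimal plan has this form. The plan with $X=0$ and $\mathbf u=0$ is feasible. Within layer $\ell$ it holds at most $3J_\ell/2$ returns for at most $U$ periods before the lot. It then holds at most $2A_\ell$ returns for at most $G$ periods until the next layer. Its inventory cost is therefore at most $7L\rho^*GU<f^r$. So the optimum is below $(L+1)f^r$, and an optimal plan has at most $L$ remanufacturing lots.

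A plan with no lot in layer $\ell$ needs $X\ge J_\ell-A_\ell-A_{\ell-1}\ge MG/8$ to meet $\mathcal D_{t_\ell^+}$. This costs at least $W^*MG/8=\rho^*G^2/16>(L+1)f^r$. Hence each layer has exactly one lot.

Such a plan costs

$$Lf^r+l^mX+\sum_t\mathcal R_t-S_L-\sum_{\ell<L}\big(S_\ell+r_\ell(u_\ell)\big)(G+u_{\ell+1}-u_\ell).$$

As $u_L=0$, we have $-\sum_{\ell<L}S_\ell(u_{\ell+1}-u_\ell)=\sum_{\ell<L}J_\ell u_\ell$. Substituting $J_\ell$ and $l^m$ gives $\Phi$ plus the constant $Lf^r+\sum_t\mathcal R_t-S_L-G\sum_{\ell<L}S_\ell$. $\square$

### 3.3 Correctness of the reduction

Inserting the profiles into (2) gives $\Phi=\Phi_0+\Phi_1+\Theta$, with the following parts. The first is

$$\Phi_0=\sum_{\substack{\ell<L\\ \ell\text{ not a corrector}}}\big[W_\ell(X+\rho_\ell u_\ell-a_\ell u_{\ell+1})-\rho_\ell u_\ell(u_{\ell+1}-u_\ell)\big].$$

The second part $\Phi_1$ is the sum of the three values $\varphi_c(u_\ell)$ at the correctors. The third part $\Theta$ is the sum of $\tau_\ell(u_\ell)\big(1+(u_{\ell+1}-u_\ell)/G\big)$ over block 3 and the table layers, plus a rounding error of $O(1/G)$. For $C$ large enough,

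$$\Big|\Theta-\sum_\ell\tau_\ell(u_\ell)\Big|\le\frac14.\tag{3}$$

Neither $\Phi_0$ nor admissibility depends on the choice of the $\varphi_c$.

Write $X=Mi+z$ with integers $i\ge0$ and $0\le z<M$. For $i\in\mathcal A_\omega$, define

$$s_q=\lfloor i/2^q\rfloor=\Big\lfloor\frac X{2^qM}\Big\rfloor,\qquad 2j=z-\sum_{q=0}^{\bar q}s_q=z-2i+\omega.\tag{4}$$

The last equality holds because a binary digit $2^e$ of $i$ contributes $2^{e+1}-1$ to the sum.

Call $(X,\mathbf u)$ *intended* if $i\in\mathcal A_\omega$ and, for some integer $k$, the positions are those in the table. In the core, this means that the position starts at $k$ and changes by $j$ across each free link and by $i$ across each shift link. Table layer $\lambda$ is then at position $k+\lambda j+\lambda^2i$. Intended pairs are admissible.

**Lemma 4** *One can compute in $\tilde O(M)$ time functions $\varphi_c$ with $|\varphi_c|\le M^4$ such that $\Phi_0+\Phi_1$ is zero on intended pairs and at least $M/8$ on all other admissible pairs.*

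*Proof.* First consider admissible pairs in which all four decoding links have zero slack and $i\in\mathcal A_\omega$. For a decoding link from position $u$ to position $u'$, zero slack means $Mu'-|cM-1|u=X$. Reducing modulo $M$ shows that $u$ is the intended position, and then $u'=i+cz$. This step does not use $i\in\mathcal A_\omega$.

A shift link of slope $\rho=2^qM$ from $u$ to $u'$ has an integer *defect* $\delta=s_q-(u'-u)\ge0$. Let $\bar\delta$ be the sum of all defects.

*Blocks 2 and 7.* A link leaving one of these layers contributes

$$\tfrac G4(X-\rho s_q)-\rho s_qu+\rho\delta\big(\tfrac G4+u\big)\tag{5}$$

to $\Phi_0$. Block 2 starts at $i-z$, and the layer after block 7 is at $z$. So every position in blocks 2, 3 and 7 is within $\bar\delta$ of its intended value.

*Blocks 3 to 6.* Let $v$ be the position in block 3 and $v'$ the first position in block 7. Let $w_0$ be twice the position in block 4, and let $w_1,\dots,w_N$ be the positions in blocks 5 and 6. Here $N$ is a constant. The terms $-\rho_\ell u_\ell(u_{\ell+1}-u_\ell)$ of blocks 3 to 6 telescope to

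$$Mv^2-\frac M2(vw_0+v'w_N)+\frac M2\sum_{h=0}^{N-1}(w_{h+1}-w_h)^2.$$

At the intended values $v=-2j$ and $v'=2j$, this equals

$$\Big(4-\frac N2\Big)Mj^2+\frac M2\sum_{h=0}^{N-1}(w_{h+1}-w_h-j)^2.\tag{6}$$

Each of the $\Lambda^2$ shift links in the core has $w_{h+1}-w_h=i-\delta$, and also contributes the slack term $\frac G4(z+M\delta)$.

*Collecting terms.* Replace $u$ in the term $\rho s_qu$ of (5), and also $v$ and $v'$, by their intended values. In (6), replace $w_{h+1}-w_h$ by $i$ on shift links. Since $\rho s_q\le X<M^2$, these replacements cause an error of $O(LMU\bar\delta)$. The explicit defect terms add up to at least $M(G/4-U)\bar\delta$. Therefore

$$\Phi_0=\Psi(i,z)+\frac M2\sum_{h:\ \text{link free}}(w_{h+1}-w_h-j)^2+\mathcal E,\tag{7}$$

where $\mathcal E=0$ if $\bar\delta=0$, and $\mathcal E\ge M$ otherwise. The function $\Psi$ is the sum of the following terms, taken at intended positions:

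- $-\rho u(u'-u)$ for each decoder;
- $\frac G4(X-\rho s_q)-\rho s_qu$ for each layer of blocks 2 and 7;
- $(4-N/2)Mj^2+\Lambda^2\big(\frac G4z+\frac M2(i-j)^2\big)$.

In block 2 the intended position is $-z$ plus a function of $i$. In block 7 it is $z$ plus a function of $i$. So the products $\rho s_qz$ cancel between the two blocks for $q\ge1$, and $q=0$ leaves $-Miz$. By (4), $j$ is affine in $i$ and $z$. Hence

$$\Psi(i,z)=\gamma_1z^2+\gamma_2iz+\gamma_3z+\psi(i).$$

The list above gives the constants $\gamma_1,\gamma_2,\gamma_3$ and the function $\psi$ explicitly. Their magnitudes are $\tilde O(M)$ and $\tilde O(M^3)$ respectively. Define

$$\varphi_{\pm1}(u)=-\Big(\frac{\gamma_1}2\pm\frac{\gamma_2}4\Big)u^2\mp\frac{\gamma_3}2u,\qquad
\varphi_0(u)=\begin{cases}\gamma_1u^2-\psi(u)&u\in\mathcal A_\omega,\\ M^4&\text{otherwise.}\end{cases}$$

Apart from the value $M^4$, these functions have magnitude $\tilde O(M^3)$ on $[-U,U]$. They satisfy

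$$\Phi_1=\varphi_1(i+z)+\varphi_0(i)+\varphi_{-1}(i-z)=-\Psi(i,z).$$

Since $2j$ is an integer, every non-zero square in (7) is at least $1/4$. So $\Phi_0+\Phi_1$ is zero if $\bar\delta$ and all the squares vanish, and at least $M/8$ otherwise. The first case occurs exactly when the pair is intended.

*The remaining pairs.* For any admissible pair, let $\nu$ be the total slack of the decoding links. Then $X\le\nu+3MU$. A shift link contributes

$$\big(\tfrac G4+u\big)\big(X-\rho(u'-u)\big)-uX\ge-UX$$

to $\Phi_0$. Apart from its slack term, every other link contributes at least $-4MU^2$. Thus

$$\Phi_0\ge(W^*-LU)\nu-\tilde O(M^3).$$

If $\nu\ge1$, then $\Phi_0+\Phi_1\ge M$ because $W^*\ge M^6$. If $\nu=0$ and $i\notin\mathcal A_\omega$, the corrector of type 0 is at position $i$, and $\Phi_0+\Phi_1\ge M^4-\tilde O(M^3)\ge M$. $\square$

*Proof of Theorem 1.* Suppose that $(i,j,k)\in\mathcal A_\omega\times\mathcal A^2$ is a satisfying assignment. Then $z=2j+2i-\omega$ lies in $[0,M)$, and all intended positions are integers in their intervals. Lemmas 2 and 4 and inequality (3) give $\Phi\le1/4$ for this pair.

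Suppose instead that there is no such assignment. Every intended pair then has $\sum_\ell\tau_\ell(u_\ell)\ge1$. This follows from Lemma 2 if $j,k\in\mathcal A$, and from the penalty $\Lambda\Gamma+1$ otherwise. So $\Phi\ge3/4$ on intended pairs. On all other admissible pairs, $\Phi\ge M/8-n^{O(1)}\ge3/4$. By Lemma 3, the optimal values of the $O(n)$ instances decide satisfiability.

Multiplying all demands, all returns and $f^r$ by $G^2$ multiplies the optimum by $G^2$. It also makes all data integers bounded by a fixed power of $T$. Each instance is built in $\tilde O(M)$ time and has

$$T=\tilde O\big(2^{(1+2/\beta)n/3}\big).$$

Given an $O(T^{3-\varepsilon})$ algorithm, where we may assume $\varepsilon\le1$, take $\beta=\lceil12/\varepsilon\rceil$. We then solve $\kappa$-SAT in $\tilde O(2^{(1-\varepsilon/6)n})$ time for every $\kappa$, which contradicts SETH. $\square$

## 4 Dynamic program for the special case: Earlier remanufacturing does not raise the variable cost

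In this section we assume that

$$l^r_t+h^m_t\le h^r_t+l^r_{t+1}\qquad\text{for all }t<T.\tag{8}$$

Equivalently, $c^r_1\le\dots\le c^r_T$. For time invariant costs, (8) is the condition $h^r\ge h^m$ of [2]. Fixed costs and unit manufacturing costs may vary arbitrarily. We measure costs by (1), and the notation of Section 3 is no longer in force.

### 4.1 Characterization of an optimal solution

A *lot* has a type (manufacturing or remanufacturing), a period $t$ and a size $x\ge0$. It costs $f^m_t+c^m_tx$ or $f^r_t+c^r_tx$, according to its type.

**Definition 1** A list of lots, not necessarily in chronological order, is *valid* if:

1. the lots listed before any lot of period $t$ have total size at least $\mathcal D_{t-1}$;
2. the remanufacturing lots listed up to and including any remanufacturing lot of period $t$ have total size at most $\mathcal R_t$;
3. the total size of all lots is at least $\mathcal D_T$.

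**Lemma 5** *Carrying out the lots of a valid list in their periods gives a feasible plan that costs no more than the list.*

*Proof.* Fix $t$, and take the shortest prefix of total size at least $\mathcal D_t$. A lot of period $t'$ in this prefix has $\mathcal D_{t'-1}<\mathcal D_t$, so $t'\le t$. Hence $X_t+Y_t\ge\mathcal D_t$.

Next take the last listed remanufacturing lot with a period $t'\le t$, if there is one. It gives $Y_t\le\mathcal R_{t'}\le\mathcal R_t$. Finally, merging lots of the same type and period does not increase the cost. $\square$

Call a period *tight* if its serviceable inventory is zero. Part (a) of the next lemma extends Lemma 1 of [2] to condition (8). The other parts use a standard extreme point argument.

**Lemma 6** *There is an optimal plan with manufacturing periods $m_1<\dots<m_k$, remanufacturing periods $b_1<\dots<b_n$ and levels $\xi_i=X_{m_i}$, $\eta_j=Y_{b_j}$, $\xi_0=\eta_0=0$, such that:*

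*(a) $\eta_j=\mathcal R_{b_j}$ for $1\le j<n$.*

*(b) For each $i\ge1$ there is a tight period $w_i$ with $X_{w_i}=\xi_i$.*

*(c) Suppose that $n\ge1$ and $\eta_n<\mathcal R_{b_n}$, and define $i_0$ by $X_{b_n-1}=\xi_{i_0}$. Then there is a tight period $w\ge b_n$ with $X_w=\xi_{i_0}$. Moreover, we can take $w_i<b_n$ for $1\le i\le i_0$.*

*Proof.* Take an optimal plan with the fewest positive lots, and fix its production periods. Optimizing the levels is a linear program. At every optimal point of this program all lots are positive, by minimality. Choose an optimal vertex that maximizes $\sum_j\eta_j$ over the optimal face.

If $\eta_j<\mathcal R_{b_j}$ for some $j<n$, we can raise $\eta_j$ by a small $\theta>0$. The cost changes by $\theta(c^r_{b_j}-c^r_{b_{j+1}})\le0$, which contradicts our choice. This proves (a).

If (b) fails for some $i$, then $\xi_i$ can be moved slightly in both directions, which is impossible at a vertex.

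For (c), add $\theta$ to $\eta_n$ and subtract $\theta$ from every $\xi_i$ with $i>i_0$. The serviceable inventory changes only in periods $t\ge b_n$ with $X_t=\xi_{i_0}$. One of these must be tight, since otherwise small $\theta$ of both signs would be feasible.

If $i_0\ge1$, subtract $\theta$ from $\xi_{i_0}$ as well. Now the serviceable inventory changes only in periods $t<b_n$ with $X_t=\xi_{i_0}$, so one of these is tight too. For $i<i_0$ we have $w_i<m_{i_0}<b_n$. $\square$

### 4.2 Dynamic programming algorithm

Define the set of levels

$$\mathcal X=\{\mathcal D_w-\mathcal R_v:\ 0\le v,w\le T\}\cap[0,\infty).$$

It has $O(T^2)$ elements and contains 0. For $z\ge0$, let $\sigma(z)$ be the first period $t$ with $\mathcal D_t>z$, or $T+1$ if there is none. Then $t\le\sigma(z)$ holds exactly when $\mathcal D_{t-1}\le z$.

We use an acyclic network with $O(T^3)$ nodes $(a,X)$, where $0\le a\le T$ and $X\in\mathcal X$. At such a node, the lots listed so far remanufacture $\mathcal R_a$ items and manufacture $X$ items. There are two kinds of arcs.

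- A *remanufacturing arc* joins $(a,X)$ to $(b,X)$ if $a<b\le\sigma(X+\mathcal R_a)$. It costs $f^r_b+c^r_b(\mathcal R_b-\mathcal R_a)$.
- A *manufacturing arc* joins $(a,X')$ to $(a,X)$ if $\sigma(X'+\mathcal R_a)<\sigma(X+\mathcal R_a)$. It costs the minimum of $f^m_t+c^m_t(X-X')$ over the periods $t\le\sigma(X'+\mathcal R_a)$.

Let $F(a,X)$ be the distance from $(0,0)$ to $(a,X)$.

The last remanufacturing lot may leave some returns unused, and after it only manufacturing remains. To cover this case, put $Z(w)=0$ if $\mathcal D_w=\mathcal D_T$, and otherwise

$$Z(w)=\min\{f^m_t+c^m_t(\mathcal D_{w'}-\mathcal D_w)+Z(w'):\ \mathcal D_{w'}>\mathcal D_w,\ t\le\sigma(\mathcal D_w)\}.$$

All values of $Z$ can be computed directly in $O(T^3)$ time. Define

$$\Omega_1=\min\{F(a,X):\ X+\mathcal R_a\ge\mathcal D_T\},$$

$$\Omega_2=\min\{F(a,X)+f^r_b+c^r_b(\mathcal D_w-X-\mathcal R_a)+Z(w)\},\tag{9}$$

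where (9) ranges over all nodes $(a,X)$ and periods $b,w$ with

$$\mathcal D_{b-1}\le X+\mathcal R_a<\mathcal D_w\le X+\mathcal R_b.\tag{10}$$

**Lemma 7** *The optimal value of (1) is $\min\{\Omega_1,\Omega_2\}$.*

*Proof.* Every finite candidate in either minimum is the cost of a valid list. By Lemma 5 it is at least the optimum.

Conversely, take the plan of Lemma 6. Let $e_i$ be the first period with $\xi_{i-1}+Y_{e_i}<\mathcal D_{e_i}$. Feasibility and part (b) give $m_i\le e_i\le w_i<m_{i+1}$, where $m_{k+1}=T+1$. By the choice of $e_i$, the plan stays feasible if each manufacturing lot $i$ is postponed to $e_i$.

List the lots in the chronological order of this postponed plan, with remanufacturing first in case of a tie. Keep their original periods and costs. A lot placed at time $t$ is preceded by a total size $z\ge\mathcal D_{t-1}$, so its period is at most $\sigma(z)$. Manufacturing lot $i$ takes the total from below $\mathcal D_{e_i}$ to at least $\mathcal D_{e_i}$, so it strictly increases $\sigma$.

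If $n=0$ or $\eta_n=\mathcal R_{b_n}$, then $\xi_i=\mathcal D_{w_i}-Y_{w_i}\in\mathcal X$ for all $i\ge1$. The list then follows a path counted in $\Omega_1$, and this path costs no more than the plan.

Otherwise part (c) applies. The manufacturing lots listed before the last remanufacturing lot are those with $i\le i_0$. Their levels are in $\mathcal X$ because $w_i<b_n$. So this part of the list follows a path to $(b_{n-1},\xi_{i_0})$, where $b_0=0$. The last remanufacturing lot brings the total to $\mathcal D_w$, and each later lot $i$ brings it to $\mathcal D_{w_i}$. Hence the plan costs at least $\Omega_2$. $\square$

### 4.3 Computing the distances using lower envelopes

The network has $O(T^5)$ arcs, which we do not list. We process the rows $a=0,\dots,T$ in order. Let $V(0,0)=0$ and $V(0,X)=\infty$ for $X>0$. For $b\ge1$, the cheapest way to enter $(b,X)$ by a remanufacturing arc costs

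$$V(b,X)=f^r_b+c^r_b\mathcal R_b+\min\{F(a,X)-c^r_b\mathcal R_a:\ a<b\le\sigma(X+\mathcal R_a)\}.\tag{11}$$

We sort $\mathcal X$ and the numbers $c^m_t$ once. One merge per row then gives all values $\sigma(X+\mathcal R_a)$ in $O(T^3)$ time.

**Lemma 8** *For fixed $a$, the values $F(a,\cdot)$ can be computed from $V(a,\cdot)$ in $O(T^2)$ time.*

*Proof.* Split $\mathcal X$ into the consecutive groups $\mathcal X_s=\{X:\sigma(X+\mathcal R_a)=s\}$, for $s=1,\dots,T+1$. For $X\in\mathcal X_s$ we have

$$F(a,X)=\min\Big\{V(a,X),\ \min_t\big(f^m_t+c^m_tX+H_{s,t}\big)\Big\},$$

$$H_{s,t}=\min\{F(a,X')-c^m_tX':\ X'\in\mathcal X_{s'},\ t\le s'<s\}.$$

The lower envelope of $p$ lines sorted by slope can be evaluated at $q$ sorted points in $O(p+q)$ time, by a stack scan and a merge. We use this twice for each $s$, ignoring lines with infinite intercept.

First we evaluate the lines $X\mapsto f^m_t+c^m_tX+H_{s,t}$ on $\mathcal X_s$, which gives $F$ on that group. Then we evaluate the lines $c\mapsto F(a,X')-cX'$, for $X'\in\mathcal X_s$, at the points $c^m_t$ with $t\le s$. This updates $H_{s,\cdot}$ to $H_{s+1,\cdot}$. The total time is $\sum_sO(T+|\mathcal X_s|)=O(T^2)$. $\square$

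**Lemma 9** *For fixed $X$, the values $V(1,X),\dots,V(T,X)$ can be computed in $O(T)$ total time, where $V(b,X)$ uses only the values $F(a,X)$ with $a<b$.*

*Proof.* Ignore indices $a$ with $F(a,X)=\infty$. Let $\sigma_a=\sigma(X+\mathcal R_a)$, which is non-decreasing in $a$. Put $v_b(a)=F(a,X)-c^r_b\mathcal R_a$ if $b\le\sigma_a$, and $v_b(a)=\infty$ otherwise. For $a<a'<b$, we have $v_b(a')\le v_b(a)$ exactly when

$$b>\sigma_a\qquad\text{or}\qquad c^r_b(\mathcal R_{a'}-\mathcal R_a)\ge F(a',X)-F(a,X).$$

By (8), the keys $(c^r_b,b)$ increase lexicographically with $b$. Each of the two conditions says that the key has reached some threshold, possibly infinite. So $v_b(a')\le v_b(a)$ holds exactly when the key is at least a threshold $\theta(a,a')$, which can be computed in constant time.

Maintain a list of indices in increasing order, with strictly increasing thresholds between neighbours. At step $b$, do the following.

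1. Insert $a''=b-1$ at the end. Before doing so, delete $a'$ as long as the last two entries $a,a'$ satisfy $\theta(a,a')\ge\theta(a',a'')$. At every step from now on, either $a$ is better than $a'$ or $a''$ is at least as good.
2. Delete the first entry as long as the threshold between the first two is at most the current key. The second entry is at least as good at every step from now on.

A deleted index is therefore never again the largest minimizer of $v_b$. After both steps, $v_b$ increases along the list, so the first entry attains the minimum in (11). Each index is inserted and deleted at most once. $\square$

**Theorem 2** *Under condition (8), an optimal plan for ELSR can be found in $O(T^3\log T)$ time. If also $f^r_1\le\dots\le f^r_T$, it can be found in $O(T^3)$ time. In particular, the time invariant case with $h^r\ge h^m$ is solvable in $O(T^3)$ time.*

*Proof.* Lemmas 8 and 9 give all values of $F$ and $V$, and hence $\Omega_1$, in $O(T^3)$ time. It remains to compute $\Omega_2$.

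Suppose first that $f^r_t$ is non-decreasing. Fix $X$ and $w$ with $0<\mathcal D_w-X\le\mathcal R_T$, and let $b$ be the first period with $\mathcal R_b\ge\mathcal D_w-X$. Replacing a later period by $b$ preserves (10) and does not increase the expression in (9). For this $b$, condition (10) says exactly that $a<b\le\sigma(X+\mathcal R_a)$. The best value for $(X,w)$ is therefore

$$V(b,X)-c^r_b(X+\mathcal R_b-\mathcal D_w)+Z(w).$$

For each $X$, one merge finds $b$ for all $w$. The total time is $O(T^3)$.

For arbitrary $f^r_t$, fix $a$ instead. For each pair $(b,w)$, the expression in (9) without $F(a,X)$ is affine in $X$. Condition (10) restricts $X$ to an interval of $\mathcal X$, which we find by binary search. We thus need the lower envelope of $O(T^2)$ segments at the points of $\mathcal X$. The lower envelope of $p$ line segments in the plane can be computed in $O(p\log p)$ time [9]. This gives $O(T^2\log T)$ time for each $a$.

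In both cases, stored minimizers recover an optimal list, and Lemma 5 turns it into a plan. $\square$

**Corollary 1** *Assume (8), and let the manufacturing cost of each period be an arbitrary non-decreasing concave function that vanishes at zero. Then an optimal plan can be found with $O(T^5)$ operations and function evaluations.*

*Proof.* Use the concave costs, with the inventory terms added as in (1), in the manufacturing arcs and in $Z$. Lemma 5 still holds because these costs are subadditive.

An optimal plan exists, since the costs are lower semicontinuous and we may assume $X_T\le\mathcal D_T$. Take one, and replace each concave cost by a supporting line at $x_t$, or at 1 if $x_t=0$. This gives non-negative fixed and unit costs that bound the true costs from above and have the same optimum. Lemma 7 for these costs yields a candidate whose true cost is at most the optimum. So Lemma 7 also holds for the concave costs.

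For every pair of levels and every $s$, tabulate the least cost of manufacturing their difference in a period $t\le s$. This takes $O(T^5)$ time. Scanning all arcs and all candidates in (9) takes no longer. $\square$

## 5 Conclusion and open problems

For time invariant costs with $h^r\ge h^m$, ELSR can be solved in $O(T^3)$ time, and under SETH the exponent cannot be reduced. The same exponent holds, up to a logarithmic factor, for all time dependent costs that satisfy (8).

Several questions remain. Our hard instances have $h^r>h^m$, so the case $h^r=h^m$ might admit a faster algorithm. Corollary 1 covers concave manufacturing costs, but Lemma 6(a) uses a single unit remanufacturing cost in each period, and we leave general concave remanufacturing costs open. It would also be useful to remove the logarithm for arbitrary fixed costs and to reduce the cubic memory requirement.

### References

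1. A. Aggarwal and J. K. Park. Improved algorithms for economic lot size problems. *Operations Research*, 41:549–571, 1993.
2. A. Arulselvan, K. Akartunalı, and W. van den Heuvel. Economic lot-sizing problem with remanufacturing option: complexity and algorithms. *Optimization Letters*, 2021. doi:10.1007/s11590-021-01768-3.
3. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.
4. B. Dudek, N. Fischer, G. Gokaj, C. Jin, M. Künnemann, X. Mao, and M. Redžić. Classifying identities: Subcubic distributivity checking and hardness from arithmetic progression detection. arXiv:2603.28843, 2026.
5. A. Federgruen and M. Tzur. A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time. *Management Science*, 37:909–925, 1991.
6. N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.
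7. M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20, 1971.
8. B. Golany, J. Yang, and G. Yu. Economic lot-sizing with remanufacturing options. *IIE Transactions*, 33:995–1003, 2001.
9. J. Hershberger. Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters*, 33:169–174, 1989.
10. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.
11. O. A. Kilic and W. van den Heuvel. Economic lot sizing with remanufacturing: Structural properties and polynomial-time heuristics. *IISE Transactions*, 51:1318–1331, 2019.
12. E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.
13. M. Retel Helmrich, R. Jans, W. van den Heuvel, and A. Wagelmans. Economic lot-sizing with remanufacturing: Complexity and efficient formulations. *IIE Transactions*, 46:67–86, 2014.
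14. R. Teunter, Z. Bayındır, and W. van den Heuvel. Dynamic lot sizing with product returns and remanufacturing. *International Journal of Production Research*, 44:4377–4400, 2006.
15. W. van den Heuvel. On the complexity of the economic lot-sizing problem with remanufacturing options. Econometric Institute Report EI 2004-46, Erasmus University Rotterdam, 2004.
16. C. P. M. van Hoesel and A. Wagelmans. An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42:142–150, 1996.
17. A. Wagelmans, S. van Hoesel, and A. Kolen. Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case. *Operations Research*, 40:S145–S156, 1992.
18. H. Wagner and T. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.
19. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
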